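\documentclass[aps,prl,twocolumn,amssymb,amsmath]{revtex4}
\usepackage{bm}
\newcommand{\de}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Spectral order statistics of Gaussian random matrices:\\
large deviations from the zeros of one polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of P\'erez Castillo's large deviation law for the
Gaussian $\beta$-ensembles. For fixed $\beta>0$ and $x\in\mathbb{R}$, and for
$k/N\to c\in[0,1]$, the density of the $k$th smallest eigenvalue at $x$ and the
probability of exactly $k$ eigenvalues below $x$ both equal
$\exp[-\beta N^2\psi(c,x)+o(N^2)]$, with $\psi$ explicit. Convexity reduces each
quantity to the energy of one configuration. Its points are the zeros of a
solution of a Schr\"odinger equation, and Sturm's comparison theorem counts
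them. This gives $\partial_x\psi$, and Legendre's relation for elliptic periods
gives $\partial_c\psi$. The proof uses neither potential theory nor a large
deviation principle for measures.
\end{abstract}

\maketitle

\textit{Introduction - }
Free spinless fermions in a one-dimensional harmonic trap are strongly
correlated through the exclusion principle alone. In the ground state their
positions, in suitable units, follow the case $\beta=2$ of the eigenvalue law of
Gaussian random matrices \cite{mehta,marino},
\be
\mathcal{P}_\beta(\bm\lambda)\propto\e^{-\beta E(\bm\lambda)},\quad
E=\frac N2\sum_{i=1}^N\lambda_i^2-\sum_{i<j}\ln|\lambda_j-\lambda_i| .
\label{jpd}
\ee
How unlikely is it that the $k$th particle from the left sits a macroscopic
distance from its usual place?

P\'erez Castillo \cite{pc,pc2} answered this with a rate function of two
variables, extending work on the extreme eigenvalues \cite{dm,mv} and on the
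number of positive eigenvalues \cite{mnsv}. His derivation is a formal
saddle-point evaluation of a functional integral. The known rigorous route
follows the same plan. It starts from the large deviation (LD) principle for the
empirical measure \cite{bag} and contracts it to a counting variable, as is done
for bounded sets in \cite{am}. One must then solve a two-interval equilibrium
problem and evaluate its energy. Charlier and Dea\~no \cite{cd} verified the
Euler--Lagrange conditions for a barrier inside the bulk. For $\beta=2$ they
also found the leading asymptotics of the generating function of the count, by
Riemann--Hilbert analysis. A further argument is needed to reach a single value
of $k$, or a density at a single point.

In this Letter we minimize the energy at finite $N$ instead. The minimizer obeys
an exact linear differential equation, whose coefficient displays the limiting
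density. Thus no variational problem on measures arises, and neither a
logarithmic energy nor the partition function has to be evaluated. One argument
covers both observables, all $\beta>0$ and all phases.

The ingredients have a history. The passage from charges in equilibrium to a
differential equation is due to Stieltjes \cite{stieltjes,szego}. Limiting zero
distributions of his polynomials were found by potential theory in \cite{mfs}.
Convexity of $E$ on ordered configurations is a standard tool \cite{cl}. The
reading of a rate function as work done by a wall appears in \cite{cflv}. For
planar Gaussian gases, \cite{bouali} relates its slope to the center of mass,
and also pulls charges apart to obtain a lower bound. Our contribution is to
combine these ideas into a direct proof.

\textit{Setting and summary of results - }
Let $\lambda_{(1)}\le\dots\le\lambda_{(N)}$ be the ordered eigenvalues, and let
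$N_x$ count those below $x$. We write $f_k(x)$ for the density of
$\lambda_{(k)}$, obtained by integrating out the other ordered eigenvalues. For
real $a$ and $x$, put
\begin{align}
Q_{a,x}(z)&=2-z^2+\frac{2a}{z-x}=\frac{P(z)}{x-z},\\
P(z)&=(z^2-2)(z-x)-2a,\\
\rho_{a,x}(z)&=\frac1\pi\sqrt{\max\{Q_{a,x}(z),0\}} .
\end{align}
Let $L(a,x)$ and $R(a,x)$ be the integrals of $\rho_{a,x}$ over $z<x$ and $z>x$.
They are continuous, by dominated convergence in the variable $z-x$. Increasing
$a$ lowers $Q$ to the left of $x$ and raises it to the right, and $Q$ is always
positive somewhere. Hence
\be
L-R\ \text{ is strictly decreasing in } a. \label{mono}
\ee
At $a=0$ we have Wigner's semicircle. Its distribution function is
$c^\star(x)=L(0,x)$, with inverse $x^\star:[0,1]\to[-\sqrt2,\sqrt2]$.

\medskip
\noindent\textbf{Theorem.} Fix $\beta>0$, $x\in\mathbb{R}$ and $c\in[0,1]$.

(a) Exactly one number $a=\alpha(c,x)$ satisfies
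\be
L(a,x)=c,\qquad R(a,x)=1-c, \label{alpha}
\ee
and it is continuous in $(c,x)$. For this $a$ the cubic $P$ has real roots
$\lambda_-\le\lambda_0\le\lambda_+$, and
\be
\lambda_-<\lambda_0<x<\lambda_+\quad\text{if }\ 0<c<c^\star(x). \label{order}
\ee

(b) Let $N\to\infty$ and $k/N\to c$, with $0\le k\le N$ (and $k\ge1$ for $f_k$).
Then
\be
\lim\frac{\ln\mathcal{P}[N_x=k]}{\beta N^2}
=\lim\frac{\ln f_k(x)}{\beta N^2}=-\psi(c,x), \label{ld}
\ee
where
\begin{align}
\psi(c,x)&=\int_{x^\star(c)}^x\alpha(c,s)\,\de s \label{psix}\\
&=\int_c^{c^\star(x)}\mu(c',x)\,\de c', \label{psic}\\
\mu(c,x)&=\int_{\lambda_0}^x\sqrt{-Q_{\alpha(c,x),x}(z)}\,\de z . \label{mu}
\end{align}

(c) In the same limit, conditionally on $N_x=k$ or on $\lambda_{(k)}=x$, the
empirical measure of the eigenvalues converges weakly, in probability, to the
measure with density
\be
\rho_{\alpha,x}(z)=\frac1\pi
\sqrt{\frac{(\lambda_+-z)(\lambda_0-z)(z-\lambda_-)}{x-z}}, \label{rho}
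\ee
taken to be zero where the radicand is negative.
\medskip

All integrals are oriented and real square roots are nonnegative. For $c>0$ the
condition $L=c$ alone fixes $\alpha$, because $L$ decreases strictly wherever it
is positive. This is the prescription of \cite{pc}. Equations \eqref{ld},
\eqref{rho} and \eqref{psic} are Eqs.~(6), (14) and (15) there. Indeed,
\[
\mu=\frac{\lambda_0^2-x^2}{2}+\int_{\lambda_0}^xS\,\de z,
\qquad S=z+\sqrt{-Q}.
\]
(The root in the expression $S=z-\sqrt{-Q}$ of \cite{pc} must be read as the
negative one. The positive one gives $-\psi$.) Since $\psi$ is continuous, one
may replace $c$ by $k/N$ in the estimates.

By \eqref{mono}, $\alpha$ decreases in $c$ and has the sign of $c^\star(x)-c$.
So the function \eqref{psix} is nonnegative, and vanishes exactly when
$c=c^\star(x)$. The reflection $(c,x,z)\to(1-c,-x,-z)$ reverses the signs of
$\alpha$ and $\mu$ and preserves both \eqref{psix} and \eqref{psic}.

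\textit{Asymptotics - }
We first draw some consequences of the theorem. They are not used in its proof.

For $0<c<c^\star(x)$, the support of \eqref{rho} is
$[\lambda_-,\lambda_0]\cup[x,\lambda_+]$. For $c^\star(x)<c<1$ it is
$[\lambda_-,x]\cup[\lambda_0,\lambda_+]$, by reflection. The closing of the gap
between these two phases produces a logarithm. Let $q=2-x^2>0$ and
$\delta=c^\star(x)-c\downarrow0$, so that $a=\alpha\downarrow0$. Then
$\lambda_\pm\to\pm\sqrt2$ and $x-\lambda_0=2a/(2-\lambda_0^2)\sim2a/q$. Therefore
\[
\mu\sim\sqrt q\int_{\lambda_0}^x\sqrt{\frac{z-\lambda_0}{x-z}}\,\de z
\sim\frac{\pi a}{\sqrt q},
\]
\[
-\partial_aL=\frac1\pi\int_{\lambda_-}^{\lambda_0}
\frac{\de z}{\sqrt{(x-z)P(z)}}\sim\frac{\ln(1/a)}{\pi\sqrt q}.
\]
The divergence comes from the factor $[(x-z)(\lambda_0-z)]^{-1/2}$. Thus
$\delta\sim a\ln(1/a)/(\pi\sqrt q)$ and $\mu\sim\pi^2\delta/\ln(1/\delta)$.
Integration and reflection give
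\be
\psi(c,x)\sim\frac{\pi^2\delta^2}{2\ln(1/|\delta|)},\qquad\delta\to0,
\label{local}
\ee
locally uniformly in $|x|<\sqrt2$. In the $c$ direction this matches Eq.~(8) of
\cite{pc} to leading order. In the $x$ direction it is twice the value printed
there, and it is \eqref{local} that is consistent with the variance quoted in
Eq.~(10) of that paper. The Gaussian laws for typical fluctuations lie below the
resolution of \eqref{ld}. They are separate theorems \cite{clt}, which we do not
reprove.

Next let $c\uparrow1$. If $x>\sqrt2$, then $\alpha\to0$ and
$\lambda_0\to\sqrt2$, so \eqref{psic} gives
\be
\frac{\psi(c,x)}{1-c}\to\int_{\sqrt2}^x\sqrt{z^2-2}\,\de z ,
\ee
the right rate function of the top eigenvalue \cite{mv}. If $x<\sqrt2$, the
condition $R=0$ shrinks $[\lambda_0,\lambda_+]$ to a double root $b$ of $P$,
leaving one interval. From $P'(b)=P(b)=0$ we get $b=(x+\sqrt{x^2+6})/3$ and
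$\alpha=-(2-b^2)^2/(4b)$. Substituting $x=3b/2-1/b$ in \eqref{psix} yields
\be
\psi(c,x)\to\frac14\ln\frac2{b^2}-\frac98+\frac1{2b^2}
+\frac{5b^2}8-\frac{3b^4}{32},
\ee
the left rate function \cite{dm}. At $x=0$ it equals $(\ln3)/4$.

Finally, $\psi$ is convex in each variable. When \eqref{order} holds, raising
$a$ enlarges both the interval and the integrand in \eqref{mu}. With reflection,
this shows that $\partial_c\psi=-\mu$ increases with $c$. In $x$, $\psi$ is a
limit of convex functions by Step 4 below. It is not jointly convex, since its
zero set is not convex.

\textit{Derivation - }
We use two classical facts.

\emph{Sturm's comparison theorem} \cite{szego}. Let $u''+Fu=0$ and $v''+Gv=0$ on
an interval, with $F\le G$ continuous and $u,v$ real and not identically zero.
If $u$ vanishes at $z_1<z_2$, then $v$ vanishes in $(z_1,z_2]$.

\emph{Legendre's relation} \cite{ww}. Let $T(\tau)$ be a cubic with simple roots
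and leading coefficient $\kappa$. The periods of $\de\tau/\sqrt T$ and
$\tau\,\de\tau/\sqrt T$ over a basis of cycles form a matrix of determinant
$\pm8\pi i/\kappa$. (A shift of $\tau$ and a rescaling of $T$ reduce this to the
Weierstrass form $\eta_1\omega_2-\eta_2\omega_1=\pi i/2$.)

\emph{Step 1: one configuration suffices.}
Let $W=\{\lambda_1\le\dots\le\lambda_N\}$, with $E=+\infty$ at collisions. Let
$K$ be either of the convex cones
\[
\{\bm t\in W:t_k\le0\le t_{k+1}\},\qquad\{\bm t\in W:t_k=0\},
\]
omitting any inequality that involves $t_0$ or $t_{N+1}$. Put $K_x=K+x\bm1$,
where $\bm1=(1,\dots,1)$. Let $I$ denote the integral of $\e^{-\beta E}$ over
the free coordinates of a set. Then $I(K_x)/I(W)$ equals $\mathcal{P}[N_x=k]$
for the first cone and $f_k(x)$ for the second. We treat both at once.

The energy grows at infinity, and $E-\frac N2|\bm\lambda|^2$ is convex on $W$.
So $E$ has a unique minimizer $\bm y$ on $K_x$, with distinct coordinates. Write
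\[
m(x)=E(\bm y),\qquad a_N(x)=\frac1N\sum_iy_i .
\]
Dilations about $x\bm1$ preserve $K_x$, and stationarity under them reads
$\sum_iy_i(y_i-x)=(N-1)/2$. Since $2xy_i\le x^2+y_i^2$, this gives
\be
a_N^2\le|\bm y|^2/N\le1+x^2 . \label{virial}
\ee

By convexity and minimality,
\be
E(\bm\lambda)\ge m(x)+\tfrac N2|\bm\lambda-\bm y|^2
\quad\text{on }K_x, \label{convex}
\ee
so $\e^{\beta m(x)}I(K_x)$ is at most a Gaussian integral. For a lower bound,
take $\bm t\in K$ with all $|t_i|\le1/N$. Such $\bm t$ fill a volume at least
$N^{-N}/N!$, and $\bm y+\bm t\in K_x$. As $\bm t$ is ordered, adding it shortens
no distance between particles. Only the quadratic part of $E$ can increase, and
by \eqref{virial} it increases by at most $N\sqrt{1+x^2}+1/2$. The two bounds
give
\be
\ln I(K_x)=-\beta m(x)+\mathcal{O}(N\ln N). \label{laplace}
\ee
The same argument applies to the cone $W$, with $x=0$. If $\bm h$ is the
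minimizer on $W$, then
\be
\ln\frac{I(K_x)}{I(W)}=-\beta\,[m(x)-E(\bm h)]+\mathcal{O}(N\ln N).
\label{ratio}
\ee

\emph{Step 2: an exact differential equation.}
A particle with $y_i\ne x$ can move both ways, so $\partial_iE(\bm y)=0$. The
pair forces cancel in the sum $\sum_i\partial_iE(\bm y)=N^2a_N$. Hence either
one particle sits at $x$ and has $\partial_iE=N^2a_N$, or none does and $a_N=0$.

Let $p(z)=\prod_i(z-y_i)$. Then
$\partial_iE(\bm y)=Ny_i-p''(y_i)/[2p'(y_i)]$. It follows that
\[
p''-2Nzp'+2N^2p=-2N^2a_N\,\frac{p}{z-x},
\]
because both sides are polynomials of degree less than $N$ that agree at the $N$
points $y_i$. Equivalently, $u=p\,\e^{-Nz^2/2}$ solves
\be
u''+N^2\left(Q_{a_N,x}+1/N\right)u=0 . \label{ode}
\ee

By \eqref{virial}, the bracket is negative outside a bounded interval that
depends only on $x$. All the $y_i$ lie in this interval. Otherwise, since $u$
decays at infinity, $|u|$ would have a positive local maximum farther out, where
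$u''/u>0$. For $\bm h$ all forces vanish, so \eqref{ode} holds with $a_N=0$, and
the same argument gives $|h_i|\le2$.

\emph{Step 3: counting zeros.}
Let $k/N\to c$. By \eqref{virial}, we may pass to a subsequence along which
$a_N\to a$. Put $r_N=\pi^{-1}\sqrt{\max\{Q_{a_N,x}+1/N,0\}}$, and let $J$ be a
compact interval not containing $x$. Sturm comparison of \eqref{ode} with
constant coefficients gives
\[
N|J|\min_Jr_N-1\le\#\{y_i\in J\}\le N|J|\max_Jr_N+1 .
\]
On $J$ we have $r_N\to\rho_{a,x}$ uniformly. Applying the bounds to a fine
partition of $J$ gives lower and upper Riemann sums, so
\be
\frac1N\#\{y_i\in J\}\to\int_J\rho_{a,x}(z)\,\de z . \label{count}
\ee

No mass collects at $x$. For $0<w=|z-x|\le1$, the bracket in \eqref{ode} is at
most $C^2/w$, with $C$ independent of $N$. The function
$v=w^{1/4}\sin(2CN\sqrt w)$ solves
\[
v''+\left(\frac{C^2N^2}{w}+\frac3{16w^2}\right)v=0 .
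\]
By comparison, at most $4CN\sqrt\epsilon/\pi+3$ of the $y_i$ lie within
$\epsilon\le1$ of $x$.

The $y_i$ are bounded, so their empirical measure converges to $\rho_{a,x}$, and
the fractions on the two sides of $x$ converge to $L(a,x)$ and $R(a,x)$. But $k$
or $k-1$ of the $y_i$ lie below $x$. Hence $a$ solves \eqref{alpha}. This proves
that $\alpha(c,x)$ exists, and \eqref{mono} makes it unique. Every subsequential
limit is thus the same, and along the full sequence
\be
a_N(x)\to\alpha(c,x),\qquad
\frac1N\sum_i\delta_{y_i}\to\rho_{\alpha,x}(z)\,\de z . \label{limit}
\ee
The bound $\alpha^2\le1+x^2$, uniqueness, and the continuity of $L$ and $R$ show
that $\alpha$ is continuous.

If $0<c<c^\star(x)$, then $\alpha>0$. In that case $Q$ tends to $-\infty$ at
both ends of $(-\infty,x)$, and is positive somewhere in between because $L>0$.
On $(x,\infty)$ it runs from $+\infty$ to $-\infty$. This locates three roots
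and proves \eqref{order}. The roots are also real for $c^\star(x)<c<1$ by
reflection, for $\alpha=0$ by inspection, and for $c\in\{0,1\}$ by continuity.
Part (a) is proved.

By \eqref{convex} and \eqref{laplace}, the conditional probability of
$|\bm\lambda-\bm y|^2>\epsilon N$ is at most
$\exp[-\beta\epsilon N^2/4+\mathcal{O}(N\ln N)]$. Outside that event, the
averages of a $1$-Lipschitz function over $\bm\lambda$ and over $\bm y$ differ
by at most $\sqrt\epsilon$. Together with \eqref{limit}, this proves (c).

\emph{Step 4: moving the barrier.}
The function $m(x)=\min_{\bm t\in K}E(\bm t+x\bm1)$ is convex, being a partial
minimum of a jointly convex function. A translation leaves the logarithmic
energy unchanged, so for every real $s$
\[
m(x+s)\le E(\bm y+s\bm1)=m(x)+N^2\left(a_Ns+s^2/2\right).
\]
The one-sided derivatives therefore satisfy $m'_+\le N^2a_N\le m'_-$, and
convexity forces
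\be
m'(x)=N^2a_N(x). \label{force}
\ee
Write $x^\star=x^\star(c)$. By \eqref{virial}, \eqref{limit} and dominated
convergence,
\[
\frac{m(x)-m(x^\star)}{N^2}\to\int_{x^\star}^x\alpha(c,s)\,\de s .
\]
To fix the constant, let $\xi=h_{\max(k,1)}$. Then $\bm h\in K_\xi$, so
$m(\xi)=E(\bm h)$. Convexity gives
\[
0\le m(x^\star)-E(\bm h)\le N^2a_N(x^\star)(x^\star-\xi)=o(N^2),
\]
since $|\xi|\le2$ and $a_N(x^\star)\to\alpha(c,x^\star)=0$. With \eqref{ratio},
this proves both LD estimates \eqref{ld}, with the rate function \eqref{psix}.

\emph{Step 5: the second formula.}
It remains to show that \eqref{psix} equals \eqref{psic}. Both vanish at
$c=c^\star(x)$. By reflection and continuity, it suffices to treat the connected
region $D=\{0<c<1,\ x>x^\star(c)\}$, where \eqref{order} holds.

For $(a,x)$ near $(\alpha(c,x),x)$, put $\omega=\sqrt{-Q_{a,x}}\,\de z$ and
$M(a,x)=\int_{\lambda_0}^x\omega$. The integrals of $\omega$ along loops around
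$[\lambda_-,\lambda_0]$ and $[\lambda_0,x]$ are $\pm2\pi iL$ and $\pm2M$. We may
differentiate them with the loops held fixed. In the variable $\tau=a/(x-z)$, for
which $\de\tau/\tau=\de z/(x-z)$, the derivatives are
\[
\partial_a\omega=\frac{\de z}{(x-z)\sqrt{-Q}}=\frac{\de\tau}{\sqrt T},
\qquad\partial_x\omega=-\frac{\tau\,\de\tau}{\sqrt T},
\]
\[
T=-\tau^2Q=2\tau^3-2\tau^2+(x\tau-a)^2 .
\]
The map $z\mapsto\tau$ sends $\lambda_-,\lambda_0,\lambda_+$ to the three roots
of $T$, and $x$ to infinity. The two loops surround adjacent pairs of branch
points, so they form a basis of cycles. Legendre's relation with $\kappa=2$ now
says
\be
\partial_aM\,\partial_xL-\partial_xM\,\partial_aL=\sigma,\qquad\sigma=\pm1,
\label{jac}
\ee
and $\sigma$ is constant on $D$ by continuity.

We have $\partial_aL=-\pi^{-1}\int_{\lambda_-}^{\lambda_0}
\de z/[(x-z)\sqrt Q]<0$. So $\alpha$ is smooth on $D$, with
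$\partial_c\alpha=1/\partial_aL$ and
$\partial_x\alpha=-\partial_xL/\partial_aL$. Since $\mu=M(\alpha,x)$,
Eq.~\eqref{jac} becomes $\partial_c\alpha=-\sigma\,\partial_x\mu$. With
$x_\epsilon=x^\star(c)+\epsilon$, this gives
\begin{align*}
\partial_c\int_{x_\epsilon}^x\alpha(c,s)\,\de s
={}&-\sigma\mu(c,x)+\sigma\mu(c,x_\epsilon)\\
&-\alpha(c,x_\epsilon)\,\frac{\de x^\star}{\de c}.
\end{align*}
As $\epsilon\downarrow0$, the last two terms vanish locally uniformly in
$c\in(0,1)$, because $\alpha\to0$ and the gap $[\lambda_0,x_\epsilon]$ closes.
Hence $\partial_c\psi=-\sigma\mu$ on $D$, and
$\psi=\sigma\int_c^{c^\star(x)}\mu\,\de c'$. Both $\psi$ and $\mu$ are positive
on $D$, so $\sigma=1$. This completes the proof. \hfill$\square$

\textit{Conclusions - }
At speed $N^2$, the order statistics and the half-line counts of the Gaussian
$\beta$-ensembles are governed by the single equation \eqref{ode}. The parameter
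$\alpha$ enters \cite{pc} as a constant in the resolvent. Here it is the limiting
center of mass of the constrained ground state and, by \eqref{force}, the scaled
force exerted by the barrier. This is why counting zeros suffices to find the
rate function. The quadratic potential is used twice: it leaves only one unknown
constant in \eqref{ode}, and it makes the cost of a translation explicit. For a
convex polynomial trap of higher degree, further unknown coefficients would have
to be determined.

\end{document}
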